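\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\WU}{\mathbin{\mathbf{W}}}
\newcommand{\LTL}{\textup{LTL}}
\newcommand{\CTL}{\textup{CTL}}
\newcommand{\qATLs}{\textup{QATL}^*}
\newcommand{\QSL}{\textup{QSL}}
\newcommand{\Act}{\textup{Act}}
\newcommand{\pspace}{\textsc{PSpace}}
\newcommand{\expspace}{\textsc{ExpSpace}}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}
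\newcommand{\st}[1]{\mathsf{#1}}
\newcommand{\fm}[1]{\mathit{#1}}

\title{Model-checking Quantitative Strategy Logic on One-counter Game Models: A Tight Space Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study quantitative Strategy Logic ($\QSL$), that is, Strategy Logic with constraints on the value of a counter. It is interpreted in concurrent one-counter game models with perfect information and deterministic perfect-recall strategies. Vester showed that model-checking $\qATLs$ in turn-based one-counter game models is $2\expspace$-complete. That logic lies on the second level of the hierarchy obtained by counting nested blocks of strategy quantifiers, with closed subformulas counted separately. We prove that for every $k\ge2$, model-checking the $k$th level is $k\expspace$-complete, both for unit weights and for binary weights. All these lower bounds hold in one fixed turn-based game with 13 states and three players, for prenex sentences with Boolean goals. The upper bounds remain valid for arbitrary Presburger constraints on the counter. With comparisons and congruences as constraints, every fixed sentence of $\QSL$ can be checked in $\pspace$ for unit weights and in $\expspace$ for binary weights, exactly as for $\qATLs$. It also follows that $\LTL$ games and the constrained existence of pure Nash equilibria are $2\expspace$-complete already in a fixed two-player one-counter game.
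\end{abstract}

\section{Introduction}

The alternating-time temporal logic $\textup{ATL}^*$ \cite{AHK02} describes what a coalition can enforce against hostile opponents. Its quantitative extension $\qATLs$ \cite{BG13,Ves14} can also refer to a counter, which may represent energy or money. Opponents often have objectives of their own, however, and reasoning about them requires keeping some strategies fixed while others vary. Strategy Logic \cite{CHP10,MMPV14} makes this possible by quantifying over strategies explicitly. We call its extension with counter constraints $\QSL$.

As an example, suppose that a controller and two users share a battery with charge $r$, and that user $j$ has the $\LTL$ objective $\psi_j$. Write $[x_0,x_1,x_2]\psi$ when the play produced by the three strategies satisfies $\psi$. The sentence
\begin{align*}
\exists x_0\,\forall x_1,x_2\,\exists y_1,y_2\ \bigl(\,&[x_0,x_1,x_2]\G(r>0)\\
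&\vee([x_0,y_1,x_2]\psi_1\wedge\neg[x_0,x_1,x_2]\psi_1)\\
&\vee([x_0,x_1,y_2]\psi_2\wedge\neg[x_0,x_1,x_2]\psi_2)\bigr)
\end{align*}
says that the controller can keep the battery charged in every equilibrium of the users. It has three nested quantifier blocks, whereas a coalition operator needs two. We call this number the \emph{rank}, and write $\QSL_k$ for the sentences of rank at most $k$. Closed subformulas are measured separately, so all of $\qATLs$ is contained in $\QSL_2$.

\subsection{Contribution}

The main theorem of \cite{Ves14} concerns $\qATLs$ in turn-based one-counter games. It gives $2\expspace$-completeness for combined complexity. For data complexity it gives $\pspace$-completeness with unit weights and $\expspace$-completeness with binary weights. Our Theorem~\ref{thm:main} strengthens it in three ways, under the same assumptions of perfect information and deterministic perfect-recall strategies.

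\begin{itemize}
\item For every $k\ge2$, model-checking $\QSL_k$ in concurrent one-counter games is $k\expspace$-complete, for both formats of weights. In particular, the $2\expspace$ bound extends from $\qATLs$ to all of $\QSL_2$, which can express Nash equilibria.
\item The bounds on data complexity extend from $\qATLs$ to every sentence of $\QSL$, whatever its rank. The initial counter value and the constants in comparisons and congruences may be binary, even when the weights are not.
\item The $k\expspace$ lower bounds hold in one fixed turn-based game with 13 states and three players. They use only prenex sentences with Boolean goals and no counter constraints. For $k=2$, two players and one $\LTL$ objective suffice.
\end{itemize}

For $k\ge2$ the combined complexity is also unchanged by Presburger constraints on the counter and by existentially quantified thresholds (Corollary~\ref{cor:pres}).

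Two points are important for the upper bounds. The innermost quantifier block and the temporal operators below it together cost only one exponential. Moreover, the states of our tree automata do not depend on the model, and their transitions are never written down. For the lower bounds, the difficulty is that a goal sees a single play, while the reduction must compare distant positions and gain one exponential with every block. We achieve this with a player who may interrupt the play or ask a question at its end.

\subsection{Related work}

The closest work is that of Vester \cite{Ves14}, whose conference version \cite{Ves15} also treats the combined complexity of $\CTL^*$, and that of Bouyer, Gardy and Markey \cite{BGM15}. The latter introduced Strategy Logic with counter assertions over one-counter games under the name 1cSL. For its Boolean-goal fragment they proved a non-elementary lower bound and a periodicity property, leaving decidability open. Strategy Logic has since been shown decidable even in collapsible pushdown arenas \cite{MMS20}, so our contribution is the complexity, not decidability. In pushdown games, the one-goal, conjunctive-goal and disjunctive-goal fragments are $3\textsc{ExpTime}$-complete \cite{CSW16}. In finite games, sentences with $k$ alternations, and thus $k+1$ blocks, are $k\expspace$-hard to check \cite{MMPV14}. Exact bounds for a branching-time variant in finite games are given in \cite{BMMRV21}, whose authors point out that their lower bounds do not transfer to the linear-time logic used here.

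Our proofs build on several known ideas. Treating strategies as labellings of a tree is standard \cite{CHP10,MMPV14}. We combine it with the tableau for $\LTL$ \cite{VW94} and with dualization and removal of alternation for tree automata \cite{MS95}. Nested sentences are handled by challenges, as in \cite{Ves14}. The resulting games are solved by adapting the two-way automata method of Vardi \cite{Var98} and Serre \cite{Ser06}. The lower bound verifies a computation backwards while the counter holds the time, following \cite{JS07,Ves14}. Cell numbers are written with nested counters in the manner of Stockmeyer \cite{Sto74}, and the lowest counter is checked by an opponent, as in \cite{VS85}.

\section{Preliminaries}

Let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k\expspace$ consists of the problems decidable in space $\exp_k(n^{O(1)})$. A \emph{counter constraint} is a Boolean combination of conditions $r\le c$ and $r\equiv_m c$, where $c\in\ints$ and $m\ge1$ are written in binary.

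\begin{definition}
A concurrent one-counter game model, or simply a model, is a tuple $\M=(S,\Pi,(\Pi_s)_{s\in S},\Act,\delta,\textup{AP},L)$ where
\begin{itemize}
\item $S$, $\Pi$ and $\Act$ are non-empty finite sets of states, players and actions;
\item $\Pi_s\subseteq\Pi$ is the set of players active in $s$;
\item $\delta$ is a table that gives, for each state $s$ and joint action in $\Act^{\Pi_s}$, a list of triples $(\theta,w,t)$. Here the guard $\theta$ is a counter constraint, $w\in\ints$ and $t\in S$. Each list ends with a triple whose guard is true and whose weight $w$ is non-negative;
\item $L:S\to2^{\textup{AP}}$ labels states with atomic propositions.
\end{itemize}
\end{definition}

A configuration is a pair $(s,v)\in S\times\nats$. A joint action moves it to $(t,v+w)$, where $(\theta,w,t)$ is the first triple in the list such that $v$ satisfies $\theta$ and $v+w\ge0$. Histories and plays are the non-empty finite and the infinite sequences of configurations connected by moves. A strategy maps histories to actions. In a \emph{non-succinct} model all weights lie in $\{-1,0,1\}$. In a \emph{succinct} model they are arbitrary and written in binary.

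The turn-based models of \cite{Ves14} are a special case. The owner of a state is its only active player, and actions name outgoing edges. A list begins with the named edge and continues with all edges leaving the state, so the possible moves are exactly the enabled edges. We take all plays to be infinite, and a blocked play is sent to a marked sink.

In our parity games, Verifier wins an infinite play if the least color seen infinitely often is even, and Falsifier wins it otherwise. A player who cannot move loses. We use two standard results. First, parity games with finitely many colors are determined, and each player has one positional strategy that wins from all of that player's winning positions \cite{Zie98}. Second, a non-deterministic B\"uchi word automaton with $m$ states has an equivalent deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ colors \cite{Pit07}. A transition of the latter can be computed in polynomial time from the transitions of the former on the same letter.

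We will need one-counter parity games whose moves are too numerous to be listed. A \emph{layered game} has positions $K\times\nats$ for a finite colored set $K$. At $(p,m)$, Verifier picks a set $Z\subseteq K\times\{-1,0,1\}$ from a family $\Gamma(p,m)$. Falsifier then picks $(p',e)\in Z$, and the play continues at $(p',m+e)$. The value $e=-1$ does not occur when $m=0$. The following variant of the theorem of Serre \cite{Ser06} is proved in Appendix~\ref{app:layer}.

\begin{proposition}\label{prop:layer}
Consider a layered game in which $|K|$ and all colors are at most $N$. Let $T$ and $P\ge1$ be given such that $\Gamma(p,m+P)=\Gamma(p,m)$ for all $p$ and all $m\ge T$. Suppose that $Z\in\Gamma(p,m)$ can be decided in space $B$ for $m<T+P$. Then the winner at $(p,i)$ can be found in space polynomial in $N+B+\log(T+P+i)$.
\end{proposition}

\section{Quantitative Strategy Logic}

A \emph{binding} $\beta$ maps each player to a strategy variable. The formulas of $\QSL$ are given by
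\[
\varphi::=p\mid\theta\mid\neg\varphi\mid\varphi\vee\varphi\mid\X_\beta\varphi\mid\varphi\U_\beta\varphi\mid\exists\bar x\,\varphi,
\]
where $p\in\textup{AP}$, $\theta$ is a counter constraint and $\bar x$ is a tuple of variables. We call $\exists\bar x$ a \emph{block} and write $\forall\bar x$ for $\neg\exists\bar x\neg$. The variables in the range of $\beta$ occur free in $\X_\beta$ and $\U_\beta$. A formula without free variables is a \emph{sentence}. The notation of \cite{MMPV14} has separate binding operators. It is translated into ours by renaming variables apart and indexing each temporal operator with the binding in force.

Let $\chi$ assign strategies to variables and let $h$ be a history. Write $h^\beta_i$ for the extension of $h$ by $i$ moves in which each player $j$ follows $\chi(\beta(j))$. Propositions and constraints are evaluated in the last configuration of $h$, the Boolean cases are as usual, and
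\[
\begin{array}{lcl}
\chi,h\models\X_\beta\varphi&\text{iff}&\chi,h^\beta_1\models\varphi,\\
\chi,h\models\varphi_1\U_\beta\varphi_2&\text{iff}&\text{for some $i$, $\chi,h^\beta_i\models\varphi_2$ and $\chi,h^\beta_j\models\varphi_1$ for all $j<i$},\\
\chi,h\models\exists\bar x\,\varphi&\text{iff}&\chi',h\models\varphi\text{ for some $\chi'$ that agrees with $\chi$ outside $\bar x$.}
\end{array}
\]
The truth of a sentence depends only on the last configuration $(s,i)$ of $h$, and we write $\M,s,i\models\varphi$. Model-checking is the problem of deciding this relation, with $i$ given in binary. For combined complexity, $\varphi$ is part of the input. For data complexity, an upper bound refers to every fixed sentence and a lower bound to some fixed sentence.

\begin{definition}
For a sentence $\xi$, let $\xi^\circ$ be obtained by replacing each maximal proper subformula $\zeta$ that is a sentence with a fresh proposition $p_\zeta$. A sentence $\varphi$ has rank at most $k$, written $\varphi\in\QSL_k$, if for every sentence $\xi$ occurring in $\varphi$, including $\varphi$ itself, blocks are nested at most $k$ deep in $\xi^\circ$.
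\end{definition}

For an $\LTL$ formula $\psi$, the \emph{goal} $[\beta]\psi$ is obtained by indexing all its temporal operators with $\beta$. We use the derived operators $\F$, $\G$ and $\WU$ (weak until). A \emph{Boolean-goal} sentence is a sequence of blocks followed by a Boolean combination of goals.

With $\beta(j)=x_j$, the formula $\coal{A}\psi$ translates to $\exists(x_j)_{j\in A}\forall(x_j)_{j\notin A}[\beta]\psi$. State subformulas of $\psi$ are translated recursively and become sentences. Hence $\qATLs\subseteq\QSL_2$, and in the same way $\CTL^*\subseteq\QSL_1$.

\section{Model-checking $\QSL$}

Fix $k\ge1$, a model $\M$ and a sentence $\varphi\in\QSL_k$. Let $n$ be the number of nodes in the syntax tree of $\varphi$, where a block or a constraint is one node. Let $I$ be the length of the whole input. We first translate each $\xi^\circ$ into a tree automaton, and then join the automata into one game.

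\subsection{Tree automata for $\QSL$}

Let $D$ be the set of \emph{directions}, meaning the pairs $(w,t)$ that occur in triples of $\delta$. For $c=(s,v)$ and $d=(w,t)$ put $c\cdot d=(t,\max(0,v+w))$, and extend this to words in $D^*$. The \emph{type} $\tau(c)$ consists of $s$ and the truth values at $v$ of all guards, all tests $r+w\ge0$ and all constraints in $\varphi$.

A \emph{letter} is a triple $a=(\tau,C,\alpha)$. Here $\tau$ is a type, $C$ is a set of sentences occurring in $\varphi$, and $\alpha$ assigns an action to each variable of $\varphi$. A letter and a binding determine the direction $d(a,\beta)$ that is taken when each active player $j$ plays $\alpha(\beta(j))$. A \emph{tree} labels $D^*$ with letters. Subformulas of $\xi^\circ$ can be evaluated at the nodes of any tree. Propositions and constraints are read from $\tau$, and $p_\zeta$ holds if $\zeta\in C$. Temporal operators follow the directions $d(a,\beta)$, and $\exists\bar x$ may change the actions of $\bar x$ at all nodes.

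An \emph{automaton} has a finite colored set $Q$ of states and an initial state. For every state $q$ and letter $a$, it has an upward closed family $\Delta(q,a)$ of subsets of $Q\times D$. Its acceptance game on a tree has positions $(q,u)$. If $a$ is the letter at $u$, Verifier picks $Z\in\Delta(q,a)$, Falsifier picks $(q',d)\in Z$, and the play moves to $(q',ud)$. The tree is accepted if Verifier wins from the initial state at the root. The \emph{size} of the automaton is the maximum of $|Q|$ and its largest color. When one automaton is a component of another, $Z\in\Delta(q,a)$ refers to the part of $Z$ in that component.

\begin{lemma}\label{lem:aut}
There is a bound $N=\exp_k(O(n))$, independent of $\M$, with the following property. For every sentence $\xi$ in $\varphi$ there are automata $\A_\xi^+$ and $\A_\xi^-$ of size at most $N$ that accept exactly the trees satisfying $\xi^\circ$ and $\neg\xi^\circ$ respectively. Their states and colors can be computed, and $Z\in\Delta(q,a)$ can be decided, in space polynomial in $N+I$.
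\end{lemma}

\begin{proof}
We construct an automaton for every subformula by induction.

\emph{Atoms and negation.} An atom needs one state. Its family contains all sets if the letter satisfies the atom, and is empty otherwise. For negation we dualize. All colors are increased by one, and $Z$ is allowed exactly if $(Q\times D)\setminus Z$ was not allowed before. By determinacy this complements the language.

\emph{Disjunction and temporal operators.} Take the disjoint union of the automata for the arguments, with initial states $q_1$ and $q_2$. Add an initial state $q$ of color $1$, and let $Z\in\Delta(q,a)$ hold under the following condition:
\[
\begin{array}{ll}
\psi_1\vee\psi_2:&Z\in\Delta(q_1,a)\text{ or }Z\in\Delta(q_2,a);\\
\X_\beta\psi_1:&(q_1,d(a,\beta))\in Z;\\
\psi_1\U_\beta\psi_2:&Z\in\Delta(q_2,a),\text{ or both }Z\in\Delta(q_1,a)\text{ and }(q,d(a,\beta))\in Z.
\end{array}
\]
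These conditions follow the semantics. In the last case, the odd color prevents Verifier from delaying $\psi_2$ forever.

\emph{An innermost block.} Consider $\exists\bar x\,\eta$ with $\eta$ quantifier-free. An \emph{annotation} gives each node $u$ of a tree a set $H(u)$ of subformulas of $\eta$. Write $u^\beta=u\,d(a,\beta)$, where $a$ is the letter at $u$. The annotation is \emph{consistent} at $u$ if it agrees with $a$ on atoms, respects the Boolean connectives, and satisfies
\begin{itemize}
\item $\X_\beta\psi\in H(u)$ iff $\psi\in H(u^\beta)$;
\item $\psi_1\U_\beta\psi_2\in H(u)$ iff either $\psi_2\in H(u)$, or $\psi_1\in H(u)$ and $\psi_1\U_\beta\psi_2\in H(u^\beta)$.
\end{itemize}
The edge from $u$ to $u^\beta$ \emph{postpones} $\psi_1\U_\beta\psi_2$ if $H(u)$ contains this formula but not $\psi_2$. No other edge from $u$ postpones it. The annotation is \emph{fair} if no branch postpones one formula on all but finitely many edges.

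The annotation by the true subformulas is consistent and fair. It is the only such annotation, by induction on subformulas. The only case that needs an argument is until. If $\psi_1\U_\beta\psi_2$ is true at $u$, consistency propagates it from the node witnessing $\psi_2$ back to $u$. Suppose instead that it is false at $u$ but belongs to $H(u)$. Then $\psi_2$ is false at $u$, so consistency forces $\psi_1$ to be true there. Thus the formula is postponed, belongs to $H(u^\beta)$ and is false at $u^\beta$. Repeating this argument contradicts fairness.

The automaton guesses the actions of $\bar x$ together with the annotation. Number the until formulas $1,\dots,e$. The states are the pairs $(H,m)$ with $0\le m\le e$, colored $0$ if $m=0$ and $1$ otherwise. We let $Z\in\Delta((H,m),a)$ if there are a letter $a'$, differing from $a$ only in the actions of $\bar x$, and sets $(H_d)_{d\in D}$ such that
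\begin{itemize}
\item $H$ is consistent with the letter $a'$ and the annotations $H_d$ of the children;
\item $((H_d,m_d),d)\in Z$ for every $d\in D$. Here $m_d=m$ if $m\ge1$ and the edge in direction $d$ postpones formula number $m$, and $m_d=(m+1)\bmod(e+1)$ otherwise.
\end{itemize}
A new initial state has the moves of all states $(H,0)$ with $\eta\in H$. Verifier needs to send only one state in each direction. A winning strategy therefore amounts to a choice of actions at all nodes and a consistent fair annotation with $\eta$ at the root. So the automaton is correct, and its size is $2^{O(n)}$.

\emph{Any other block.} Consider $\exists\bar x\,\eta$, where $\eta$ has an automaton of size $N'$ with states $Q$, initial state $q_0$ and transitions $\Delta$. A positional strategy in its acceptance game specifies, at each node, a set $E\subseteq Q$ and moves $Z_q\in\Delta(q,a)$ for $q\in E$. Label the outgoing edge in direction $d$ by $(E,R_d)$, where
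\[R_d=\{(q,q')\mid q\in E,\ (q',d)\in Z_q\}.\]
A \emph{trace} of a word $(E_0,R_0)(E_1,R_1)\dots$ is a finite or infinite sequence $q_0q_1\dots$ with $(q_i,q_{i+1})\in R_i$. Call the word \emph{good} if every trace has $q_i\in E_i$ at all its positions and every infinite trace satisfies the parity condition. The strategy wins exactly if every branch carries a good word.

A B\"uchi automaton with polynomially many states in $N'$ recognizes the words that are not good, by guessing a trace and, if it is infinite, its least recurring color. Hence the good words are recognized by a deterministic parity automaton $\mathcal B$ of size $2^{N'^{O(1)}}$, which does not depend on $\M$. The new automaton has the states, colors and initial state of $\mathcal B$. It allows $Z$ at $(b,a)$ if there are a letter $a'$ as above, a set $E$ and moves $Z_q\in\Delta(q,a')$ for $q\in E$ such that $(b_d,d)\in Z$ for all $d$. Here $b_d$ is the successor of $b$ on $(E,R_d)$. This automaton guesses the actions of $\bar x$ and a positional winning strategy, so it is correct by positional determinacy.

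\emph{Bounds.} Let $N_j$ bound the size for formulas whose blocks are nested at most $j$ deep. Then $N_1=2^{O(n)}$ and $N_{j+1}\le n\cdot2^{N_j^{O(1)}}$, so $N_k=\exp_k(O(n))$. Each transition test searches through objects with polynomially many bits in $N+I$ and calls the tests of the immediate subformulas. The recursion has depth $O(n)$, which gives the space bound.
\end{proof}

\subsection{A model-checking game for $\QSL$}

Let $Q^*$ be the disjoint union of the state sets of all $\A^\pm_\xi$, and let $q^\pm_\xi$ be their initial states. Let $\fm{Sub}(\xi)$ be the set of maximal proper subsentences of $\xi$. Fix any assignment $\alpha_0$ of actions to variables.

We define families $\Delta^*(q,\tau)$ of subsets of $Q^*\times D$ by induction on $\xi$. For a state $q$ of $\A^\pm_\xi$, let $Z\in\Delta^*(q,\tau)$ if there is $C\subseteq\fm{Sub}(\xi)$ such that
\begin{itemize}
\item $Z\in\Delta(q,(\tau,C,\alpha_0))$;
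\item $Z\in\Delta^*(q^+_\zeta,\tau)$ for all $\zeta\in C$, and $Z\in\Delta^*(q^-_\zeta,\tau)$ for all $\zeta\in\fm{Sub}(\xi)\setminus C$.
\end{itemize}
Thus Verifier declares which subsentences are true, and her move must allow Falsifier to challenge each declaration. The game $\mathcal G_\M(\varphi)$ has positions $(q,c)$, where $q\in Q^*$ and $c$ is a configuration. The color is that of $q$. Verifier picks $Z\in\Delta^*(q,\tau(c))$, Falsifier picks $(q',d)\in Z$, and the play moves to $(q',c\cdot d)$.

\begin{proposition}\label{prop:game}
Let $\xi$ be a sentence in $\varphi$ and let $c$ be a configuration. Verifier wins $\mathcal G_\M(\varphi)$ from $(q^+_\xi,c)$ iff $\xi$ is true in $c$. She wins from $(q^-_\xi,c)$ iff $\xi$ is false in $c$.
\end{proposition}

\begin{proof}
We use induction on $\xi$. Let $C(c')$ be the set of members of $\fm{Sub}(\xi)$ that are true in $c'$. Let $t_c$ be the tree that labels $u$ by $(\tau(c\cdot u),C(c\cdot u),\alpha_0)$. The histories from $c$ are in bijection with the nodes reached by actual moves, and temporal operators visit only these nodes. Choosing their actions is the same as choosing strategies. Hence $t_c$ satisfies $\xi^\circ$ iff $\xi$ is true in $c$. It remains to show that $\A^\pm_\xi$ accepts $t_c$ iff Verifier wins from $(q^\pm_\xi,c)$. Note that a position is winning for her iff she has a move all of whose elements lead to winning positions.

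Suppose that $t_c$ is accepted. Verifier follows a winning strategy of the acceptance game. In configuration $c'$ she enlarges her move, for each $\zeta\in\fm{Sub}(\xi)$, by a winning move from $(q^+_\zeta,c')$ or $(q^-_\zeta,c')$, according to the truth of $\zeta$. These moves exist by induction, and the union is legal with $C=C(c')$. If Falsifier ever picks an element outside the original move, she switches to a winning strategy from the resulting position. Otherwise the play is a winning play of the acceptance game.

Conversely, let $Z$ be a move made by a winning strategy in configuration $c'$, and let $C$ witness that it is legal. All elements of $Z$ lead to winning positions. So Verifier wins from $(q^+_\zeta,c')$ for $\zeta\in C$, and from $(q^-_\zeta,c')$ for the other $\zeta\in\fm{Sub}(\xi)$. By induction, $C=C(c')$. Restricting her moves to the states of $\A^\pm_\xi$ therefore gives a legal and winning strategy in the acceptance game on $t_c$.
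\end{proof}

\subsection{Complexity}

Let $W\ge1$ be the least positive bound on the absolute values of the weights. Grouping $W$ consecutive counter values turns $\mathcal G_\M(\varphi)$ into a layered game. This gives a bound in which the tower of exponentials applies only to the formula.

\begin{proposition}\label{prop:upper}
For each $k\ge1$, model-checking $\QSL_k$ can be done in space polynomial in $\exp_k(O(n))+W+I$.
\end{proposition}

\begin{proof}
Let $K=Q^*\times S\times\{0,\dots,W-1\}$, and identify $(q,(s,mW+\rho))$ with the position $((q,s,\rho),m)$. A move changes $m$ by at most one. Let $\Gamma(p,m)$ consist of the images of Verifier's moves under this identification. Membership is tested by enumerating the subsets of $Q^*\times D$ and evaluating $\Delta^*$ recursively. By Lemma~\ref{lem:aut}, this takes space polynomial in $N+W+I+\log(m+1)$.

Let $T$ exceed $W$ and the absolute values of all constants in constraints, and let $P$ be the product of all moduli. Both have polynomially many bits. From layer $T$ on, the maximum in $c\cdot d$ has no effect, and adding $P$ layers preserves types. The claim follows from Propositions~\ref{prop:layer} and~\ref{prop:game}.
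\end{proof}

We have $W=1$ for non-succinct models and $W\le2^I$ for succinct ones. So the combined complexity is in $k\expspace$. For a fixed sentence, we get $\pspace$ and $\expspace$ respectively. These two bounds are attained already by fixed sentences of $\qATLs$, as observed in \cite{Ves14} on the basis of \cite{BJK10,GHOW10}. The matching lower bound for combined complexity is proved in Appendix~\ref{app:lower}. Together, these facts give our main result.

\begin{theorem}\label{thm:main}
Let $k\ge2$.
\begin{enumerate}
\item For combined complexity, model-checking $\QSL_k$ is $k\expspace$-complete, in both non-succinct and succinct concurrent one-counter game models.
\item Hardness holds for Boolean-goal sentences with $k$ blocks and no counter constraints, in a fixed configuration of a fixed model $\UU$. This model is independent of $k$, turn-based and non-succinct. It has 13 states, three players and only trivial guards.
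\item For data complexity, the problem is $\pspace$-complete in non-succinct models and $\expspace$-complete in succinct models.
\end{enumerate}
\end{theorem}

The case $k=2$ has consequences for games without logical nesting. In the \emph{constrained equilibrium problem} we are given a model, an initial configuration, an $\LTL$ objective $\psi_j$ for each player and an $\LTL$ formula $\psi$. The question is whether some pure Nash equilibrium has an outcome satisfying $\psi$.

\begin{corollary}\label{cor:nash}
Deciding the winner for $\LTL$ objectives is $2\expspace$-complete in a fixed two-player turn-based one-counter game with 13 states. The constrained equilibrium problem is $2\expspace$-complete for succinct concurrent models, and is hard in the same fixed game.
\end{corollary}

\begin{proof}
For $k=2$, the reduction in Appendix~\ref{app:lower} produces a sentence of the form $\coal{\{\textup{Verifier}\}}\psi_0$. Merging the other two players proves the first claim.

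Let $\beta(j)=x_j$, and let $\beta_j$ differ from $\beta$ by binding player $j$ to $y_j$. The equilibrium problem is expressed by the $\QSL_2$ sentence
\[\exists\bar x\,\forall\bar y\,\Bigl([\beta]\psi\wedge\bigwedge_j([\beta_j]\psi_j\to[\beta]\psi_j)\Bigr).\]
For hardness, give the two players the objectives $\psi_0$ and $\neg\psi_0$. An equilibrium satisfying $\psi_0$ exists iff the first player has a winning strategy.
\end{proof}

The dependence on $T$ and $P$ in Proposition~\ref{prop:layer} is logarithmic, which leaves room for stronger constraints. An \emph{extended constraint} is a Boolean combination of Presburger formulas whose only free variable is $r$, and of conditions $r\le z$ and $r=z$, where $z$ is a parameter ranging over $\nats$.

\begin{corollary}\label{cor:pres}
Let $k\ge2$, and allow extended constraints both as guards and in $\varphi\in\QSL_k$. Deciding whether $\M,s,i\models\varphi$ holds for some values of the parameters is $k\expspace$-complete.
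\end{corollary}

\begin{proof}
Only the upper bound needs proof. Suppose first that there are no parameters. We use the following bound of Ferrante and Rackoff \cite{FR79}. If a Presburger formula $\exists y\,\psi$ of length $\ell$ holds at arguments of absolute value at most $m$, then it has a witness of absolute value at most $(m+1)\exp_3(\ell^{O(1)})$. By bounding all quantifiers, we can therefore evaluate a formula at arguments of doubly exponential bit length in doubly exponential space.

Presburger-definable subsets of $\nats$ are ultimately periodic. The statement that $T>W$ and $P\ge1$ are a common threshold and period of all our constraints is thus a satisfiable Presburger formula of polynomial length. By the same bound it has a solution of doubly exponential bit length, which we find by exhaustive search. The proof of Proposition~\ref{prop:upper} now applies, with $B$ and $\log(T+P)$ increased by a doubly exponential amount.

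Parameters affect $\mathcal G_\M(\varphi)$ only through the types. In the proof of Proposition~\ref{prop:layer}, let the input word also mark one counter value for each parameter. The word automaton remembers which marks it has read, rejects repeated marks, and uses an odd color until it has read them all. This memory, the current letter and the reduced layer number determine all types in the current layer. The emptiness test then searches for parameter values and a winning strategy together, with polynomially many additional bits.
\end{proof}

\section{Concluding remarks}

Table~\ref{tab:results} collects the results. From rank two on, each further block of strategy quantifiers costs exactly one exponential of space, even in a fixed game. The data complexity, in contrast, is the same on all these levels.

\begin{table}[ht]
\caption{Completeness results for model-checking. The first row concerns turn-based models and the second concurrent models. The combined complexity is the same for both formats of weights.}
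\label{tab:results}
\begin{center}
\begin{tabular}{l|cc|c}
&\multicolumn{2}{c|}{Data}&Combined\\
&Non-succinct&Succinct&\\\hline
$\qATLs$ \cite{Ves14}&$\pspace$&$\expspace$&$2\expspace$\\
$\QSL_k$, $k\ge2$&$\pspace$&$\expspace$&$k\expspace$, already in $\UU$
\end{tabular}
\end{center}
\end{table}

For $k=1$, Proposition~\ref{prop:upper} gives membership in $\expspace$. This is optimal for succinct models, where $\CTL$ is already $\expspace$-hard \cite{GHOW10}. For $k\ge3$ our reduction uses three players, and we have not tried to minimize this number or the number of states.

\appendix

\section{Full proof of Proposition~\ref{prop:layer}}\label{app:layer}

Call an infinite path \emph{bad} if its least recurring color is odd. By positional determinacy, Verifier wins at $(p,i)$ iff there are a set $E$ of positions containing $(p,i)$ and a legal move at each position of $E$ such that all successors lie in $E$ and the resulting graph has no bad path. We encode such a choice as an infinite word. Its $m$th letter lists the positions of $E$ in layer $m$ and their moves, using $O(N^2)$ bits.

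All requirements except the absence of bad paths can be checked by a deterministic safety automaton. It stores the previous letter and the layer number, which is reduced modulo $P$ once it exceeds $\max(T,i)$.

Let the color of a finite path be the least color on it. Let $U_m$ contain $(q,e,q')$ if the graph has a path of color $e$ from $(q,m)$ to $(q',m)$ that has at least one edge and stays in layers at most $m$. Such a path is a concatenation of edges within layer $m$ and of excursions below it. An excursion consists of a downward edge, possibly a path described by $U_{m-1}$, and an upward edge. So $U_m$ can be computed in polynomial time from $U_{m-1}$ and letters $m-1$ and $m$, and the safety automaton can maintain it.

A bad path within finitely many layers exists iff there is a closed path of odd color. By considering its highest layer, this holds iff some $U_m$ contains a triple $(q,e,q)$ with $e$ odd. The safety automaton excludes this.

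Now consider a path that visits infinitely many layers. Cut it at its first visit to each layer above the initial one. Each piece consists of an edge from some layer $m$ to layer $m+1$, possibly preceded by a path described by $U_m$. Conversely, every infinite sequence of matching pieces forms a path. Its least recurring color is the least recurring color of the pieces. A B\"uchi automaton with polynomially many states, reading the letters together with the sets $U_m$, can therefore guess a bad path of this kind. We determinize and complement it, and combine the result with the safety automaton.

This gives a parity word automaton that is non-empty iff Verifier wins. Its states have polynomially many bits in $N+\log(T+P+i)$, and its transitions can be computed within the claimed space. We test non-emptiness by guessing, one transition at a time, a path to a cycle whose least color is even. Savitch's theorem completes the proof.\qed

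\section{Full proof of Theorem~\ref{thm:main}}\label{app:lower}

It remains to prove part 2. Fix $k\ge2$, a language in $k\expspace$ and an input word. We first express acceptance by the existence of a labelled binary tree. We then let Verifier produce this tree in $\UU$, and check it with $k-1$ further blocks.

\subsection{From computations to labelled trees}

In polynomial time we can compute a unary number $n\ge1$, an alphabet $\Sigma$ with letters $\triangleright$, $\#$ and $\fm{acc}$, and a map $f:\Sigma^2\to\Sigma$ with the following property. For any $\Lambda\ge\exp_k(n)$, define $C_t:\ints/\Lambda\ints\to\Sigma$ by
\[C_0(0)=\triangleright,\qquad C_0(j)=\#\ \ (j\ne0),\qquad C_{t+1}(j)=f(C_t(j),C_t(j+1)).\]
Then the input is accepted iff $C_t(0)=\fm{acc}$ for some $t$.

To see this, build the input into the control of a deterministic machine that starts on a blank tape and uses fewer than $\exp_k(n)-2$ cells. Let $\triangleright$ denote the initially scanned cell with the initial state, and let $g$ be the usual three-cell update rule. One step is simulated by two applications of $f$, using $f(a,b)=(a,b)$ and $f((a,b),(b,c))=g(a,b,c)$. This also rotates the ring by one cell. As an overriding rule, $f$ returns $\fm{acc}$ if an argument is $\fm{acc}$ or contains the accepting state. Once it appears, $\fm{acc}$ spreads to cell $0$.

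Put
\[h=k-1,\qquad\ell_1=2^n,\qquad\ell_{i+1}=\ell_i\,2^{\ell_i},\qquad\Lambda=2^{\ell_h}\ge\exp_k(n).\]
We label the nodes of $\{0,1\}^*$ with the following Boolean \emph{flags}:
\begin{itemize}
\item an address $a_1,\dots,a_n$;
\item for $1\le i\le h$, a start marker $s_i$, a digit $b_i$, a change bit $c_i$ and a parity bit $e_i$;
\item codes of three letters $\gamma,\gamma_0,\gamma_1\in\Sigma$, where every bit pattern denotes some letter.
\end{itemize}
Each node has one more label $\fm{dec}$. Its last letter is denoted by $\fm{dir}$, with $\fm{dir}=0$ at the root. Every node counts as its own ancestor. Given $t_0\in\nats$, the \emph{value} of a node is $t_0$ minus the number of its ancestors labelled $\fm{dec}$. A \emph{candidate} is a number $t_0$ and a labelling in which all values are non-negative.

On a branch, an \emph{$i$-segment} runs from an $s_i$-node to just before the next one. Its digits $b_i$ \emph{spell} a number, least significant digit first. Segments are numbered from $0$, and $p(t)$ denotes the label $p$ at depth $t$. Define
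\begin{align*}
\fm{zero}_i&=\neg b_i\wedge\X(\neg b_i\U s_i),\\
\fm{Init}&=s_h\wedge\neg\fm{dec}\wedge(\fm{zero}_h\to\gamma=\triangleright)\wedge(\neg\fm{zero}_h\to\gamma=\#),\\
\fm{Pass}&=\bigwedge_{d\in\{0,1\},\,z\in\Sigma}\Bigl(\gamma_d=z\to\X\bigl(\neg s_h\U(s_h\wedge(\fm{dir}=d\to\gamma=z))\bigr)\Bigr),\\
\fm{Step}&=s_h\to\bigl(\fm{dec}\wedge\gamma=f(\gamma_0,\gamma_1)\wedge\fm{Pass}\bigr).
\end{align*}
We impose the following conditions on all branches, for $1\le i\le h$.
\begin{description}
\item[(C1)] The address at depth $t$ is $t\bmod2^n$, and $s_1$ holds exactly at address $0$. For $i<h$, the flag $s_{i+1}$ holds exactly where $s_i\wedge\fm{zero}_i$ holds. The root satisfies $\fm{zero}_i\wedge\neg e_i$, and $e_i$ changes exactly on entering an $s_i$-node.
\item[(C2)] At an $s_i$-node, $c_i=1$ if $i<h$, and $c_i=\fm{dir}$ if $i=h$. If $s_i(t+1)$ is false, then $c_i(t+1)=c_i(t)\wedge\neg b_i(t)$.
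\item[(C3)] The root satisfies $\gamma=\fm{acc}\wedge\G(\fm{dec}\to s_h)\wedge(\fm{Step}\U\fm{Init})$.
\item[(C4)] Every node satisfying $s_h\wedge\neg\fm{dec}$ has value $0$.
\item[(D$_i$)] $b_i(t)=b_i(t+\ell_i)\oplus c_i(t+\ell_i)$ for all $t$.
\end{description}
Conditions (C1)--(C3) can be written as one $\LTL$ formula $\fm{Loc}$ of polynomial size.

\begin{lemma}\label{lem:count}
Let $1\le i\le h$. Assume \textup{(C1)}, \textup{(C2)} and \textup{(D$_j$)} for all $j<i$. Then $s_i(t)$ holds iff $\ell_i$ divides $t$. For $i<h$, condition \textup{(D$_i$)} holds iff, for all $m$, the $m$th $i$-segment of every branch spells $m\bmod2^{\ell_i}$. For $i=h$, it holds iff every $h$-segment spells $j(u)$, where $u$ is its first node and $j(u)$ is the sum of $\fm{dir}$ over the $s_h$-ancestors of $u$, modulo $\Lambda$.
\end{lemma}

\begin{proof}
We use induction on $i$. The claim on $s_1$ is part of (C1). For $i>1$, the flag $s_i$ marks the starts of the $(i-1)$-segments that spell $0$. By induction these lie at the multiples of $\ell_{i-1}2^{\ell_{i-1}}=\ell_i$.

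Suppose that an $i$-segment spells $y$ and has $c_i=d$ at its first node. By (C2), the flag $c_i$ marks exactly the digits in which $y$ and $(y-d)\bmod2^{\ell_i}$ differ. So (D$_i$) says that the preceding segment, if there is one, spells $(y-d)\bmod2^{\ell_i}$. The first segment spells $0$ by (C1), and the remaining claims follow.
\end{proof}

\begin{lemma}\label{lem:cand}
The input is accepted iff some candidate satisfies \textup{(C1)--(C4)} and \textup{(D$_1$)--(D$_h$)}.
\end{lemma}

\begin{proof}
Take such a candidate. On every branch, $\fm{Step}\U\fm{Init}$ is fulfilled at the first $s_h$-node without $\fm{dec}$. Only $s_h$-nodes carry $\fm{dec}$, so by (C4) this node has depth $t_0\ell_h$. We claim that every node $u$ at depth $m\ell_h$ with $m\le t_0$ satisfies
\begin{equation}\label{eq:cell}
\gamma(u)=C_{t_0-m}(j(u)).
\end{equation}
For $m=t_0$ this follows from $\fm{Init}$ and Lemma~\ref{lem:count}. For $m<t_0$ and $d\in\{0,1\}$, choose a descendant $u_d$ at distance $\ell_h$ with $\fm{dir}=d$. Then $j(u_d)=j(u)+d$, and $\fm{Step}$ gives $\gamma(u)=f(\gamma(u_0),\gamma(u_1))$. So \eqref{eq:cell} follows by downward induction on $m$. At the root it gives $C_{t_0}(0)=\fm{acc}$.

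Conversely, suppose that $C_{t_0}(0)=\fm{acc}$. Choose the markers and digits as in Lemma~\ref{lem:count}, and the addresses, parity bits and change bits as prescribed by (C1) and (C2). Put $\fm{dec}$ exactly at the depths $m\ell_h$ with $m<t_0$, and set $\gamma_d(u)=C_{t_0-m-1}(j(u)+d)$ there. Define $\gamma$ by \eqref{eq:cell} for $m\le t_0$, and choose all remaining letters arbitrarily. This candidate satisfies all the conditions.
\end{proof}

\subsection{The fixed game}

The model $\UU$ has the players Verifier, Falsifier and Inspector. Each state is labelled by its own name, and the initial configuration is $(\st{init},0)$. The edges are as follows.

\begin{center}
\begin{tabular}{l|l|l|l}
States&Owner&Edges of weight $0$ to&Other edges\\\hline
$\st{init}$&Verifier&$\st g_0$&$+1$ to $\st{init}$\\
$\st g_0,\st g_1$&Verifier&$\st v_0,\st v_1$&\\
$\st v_0,\st v_1$&Verifier&$\st v_0,\st v_1,\st{keep}$&$-1$ to $\st{down}$\\
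$\st{keep},\st{down}$&Inspector&$\st{go},\st{cut}$&\\
$\st{go}$&Falsifier&$\st g_0,\st g_1,\st{stop}$&$-1$ to $\st{pos}$\\
$\st{stop},\st q_0,\st q_1$&Inspector&$\st q_0,\st q_1$&\\
$\st{cut},\st{pos}$&Verifier&the state itself&
\end{tabular}
\end{center}

Let $\lambda$ be the number of flags, let $R=\lambda+3$, and write $\st g$ for $\st g_0\vee\st g_1$. A \emph{round} starts at a $\st g$-state. Verifier is meant to write the $\lambda$ flags and then decide whether to decrement the counter. This is expressed by
\[\fm{Proto}=\F\st g\wedge\G\Bigl(\st g\to\bigwedge_{j=1}^\lambda\X^j(\st v_0\vee\st v_1)\wedge\X^{\lambda+1}(\st{keep}\vee\st{down})\Bigr).\]
Inspector may then \emph{cut} the play. If he does not, Falsifier starts another round, stops, or shows that the counter is positive.

Suppose that all plays compatible with a strategy $\sigma$ of Verifier satisfy $\fm{Proto}$. Then $\sigma$ \emph{describes} a candidate. The number $t_0$ is the counter value on leaving $\st{init}$. The node $u$ is the round reached when Falsifier's choices between $\st g_0$ and $\st g_1$ form the word $u$. It carries $\fm{dec}$ if this round visits $\st{down}$, so its value is the counter value after Verifier's part of the round. Conversely, every candidate is described by some strategy.

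We translate an $\LTL$ formula $\psi$ on branches into a formula $\widehat\psi$ on plays. The $j$th flag becomes $\X^j\st v_1$, the label $\fm{dec}$ becomes $\X^{\lambda+1}\st{down}$, and $\fm{dir}$ becomes $\st g_1$. The operator $\X$ becomes $\X^R$, and $\psi_1\U\psi_2$ becomes $(\st g\to\widehat\psi_1)\U(\st g\wedge\widehat\psi_2)$. In a play that satisfies $\fm{Proto}$ and has infinitely many rounds, $\widehat\psi$ holds at the start of a round iff $\psi$ holds at the corresponding node of the branch.

The first $n$ bits that Inspector writes after $\st{stop}$ are his \emph{query}. A play that does not stop is treated as having query $0$. Put
\begin{align*}
\fm{ask}_j&=\F(\st{stop}\wedge\X^j\st q_1),\qquad
\fm{match}=\st g\wedge\bigwedge_{j=1}^n(\widehat a_j\leftrightarrow\fm{ask}_j),\\
\fm{Dig}&=\bigwedge_{d\in\{0,1\}}\G\Bigl(\fm{match}\wedge\widehat b_1=d\to\X\bigl(\neg\fm{match}\WU(\fm{match}\wedge\widehat b_1\oplus\widehat c_1=d)\bigr)\Bigr),\\
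\fm{Test}&=\G\neg(\st g\wedge\widehat s_h\wedge\neg\widehat{\fm{dec}}\wedge\X^R\st{pos}),\\
\psi_0&=\fm{Proto}\wedge\bigl(\G\F\st g\to\st{init}\U(\st g\wedge\widehat{\fm{Loc}})\bigr)\wedge\fm{Test}\wedge\fm{Dig}.
\end{align*}

\begin{lemma}\label{lem:ltl}
All plays compatible with $\sigma$ satisfy $\psi_0$ iff $\sigma$ describes a candidate satisfying \textup{(C1)--(C4)} and \textup{(D$_1$)}.
\end{lemma}

\begin{proof}
The first conjunct says that $\sigma$ describes a candidate. Its branches correspond to the plays with infinitely many rounds, so the second conjunct expresses (C1)--(C3). Falsifier can enter $\st{pos}$ after a node exactly when its value is positive, so $\fm{Test}$ expresses (C4).

The formula $\fm{match}$ holds at the starts of the rounds whose address equals the query. By (C1), consecutive such rounds are $\ell_1$ apart. Hence (D$_1$) implies $\fm{Dig}$ in all compatible plays. Conversely, any instance of (D$_1$) is checked by the play that stops at the later of its two nodes and queries their address.
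\end{proof}

For $k=2$ we have $h=1$. By Lemmas~\ref{lem:cand} and~\ref{lem:ltl}, the input is then accepted iff $\UU,\st{init},0\models\coal{\{\textup{Verifier}\}}\psi_0$. This settles the case $k=2$.

\subsection{One exponential for each further block}

Now let $k\ge3$. Fix a strategy $\sigma$ as in Lemma~\ref{lem:ltl}, and a strategy $o$ of Inspector that never cuts a play compatible with $\sigma$. We write $[x,w]\psi$ for the goal that binds Verifier to $\sigma$, Falsifier to $x$ and Inspector to $w$. All goals are evaluated in the initial configuration.

A strategy $x$ \emph{points to} the node $u$ if the play of $(\sigma,x,o)$ enters $\st{stop}$ right after round $u$. Every node has such a strategy. For a Boolean combination $p$ of flags, let
\[p\langle x\rangle=[x,o]\F(\st g\wedge\widehat p\wedge\X^R\st{stop}).\]
This says that $x$ points to a node satisfying $p$. In the formulas $\fm{Cong}_i$ and $\Psi_i$ below, the quantifiers over $x,y,x',y'$ are restricted to strategies that point to a node. The restriction is expressed by the quantifier-free formula $\fm{true}\langle x\rangle$. We use the same name for such a strategy and its node.

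For each node there is just one history leading to Inspector's decision in that round. So a strategy $w$ determines a set of nodes at which it cuts, and every set arises in this way. The play of $(\sigma,x,w)$ is cut at the first ancestor of $x$ in this set. If there is none, the play stops at $x$, and $w$ supplies a query. Define
\begin{align*}
\fm{Cut}_p&=\F(\st g\wedge\widehat p\wedge\X^{R-1}\st{cut}),\\
\fm{Same}_p(x,y)&=\forall w\,([x,w]\fm{Cut}_p\leftrightarrow[y,w]\fm{Cut}_p).
\end{align*}

\begin{lemma}\label{lem:same}
$\fm{Same}_p(x,y)$ holds iff $x$ and $y$ have the same ancestors satisfying $p$.
\end{lemma}

\begin{proof}
Suppose that they do, and that the play towards $x$ is cut at a $p$-node $u$. Then $u$ is also an ancestor of $y$, and $w$ cuts at no proper ancestor of $u$. So the play towards $y$ is cut at $u$ as well. The other implication of the equivalence is symmetric. If instead some $p$-node is an ancestor of just one of $x$ and $y$, the strategy that cuts only at this node falsifies the formula.
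\end{proof}

In particular, $\fm{Same}_{s_i}(x,y)$ says that the $i$-segments of $x$ and $y$ have the same first node. We use this to compare depths. Let
\begin{align*}
\fm{Read}&=\F(\fm{match}\wedge\neg\widehat b_1\wedge\X\G\neg\fm{match}),\\
\fm{Ask}(x,y,w)&=[x,w]\F\st{stop}\wedge[y,w]\F\st{stop}\wedge\bigwedge_{j=1}^n([x,w]\fm{ask}_j\leftrightarrow[y,w]\fm{ask}_j),\\
\fm{Cong}_1(x,y)&=\bigwedge_{j=1}^n(a_j\langle x\rangle\leftrightarrow a_j\langle y\rangle),\\
\fm{Cong}_2(x,y)&=\fm{Cong}_1(x,y)\wedge\forall w\,\bigl(\fm{Ask}(x,y,w)\to([x,w]\fm{Read}\leftrightarrow[y,w]\fm{Read})\bigr),
\end{align*}
and for $2\le i<h$ let
\begin{align*}
\fm{Cong}_{i+1}(x,y)=\fm{Cong}_i(x,y)\wedge\forall x',y'\,\bigl(&\fm{Same}_{s_i}(x,x')\wedge\fm{Same}_{s_i}(y,y')\\
&\wedge\fm{Cong}_i(x',y')\to(b_i\langle x'\rangle\leftrightarrow b_i\langle y'\rangle)\bigr).
\end{align*}
The separate definition of $\fm{Cong}_2$ is what makes the bound tight. Using the general recursion at this stage would cost one more block.

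\begin{lemma}\label{lem:cong}
Let $1\le i\le h$ and assume \textup{(D$_j$)} for all $j<i$. Then $\fm{Cong}_i(x,y)$ holds iff the depths of $x$ and $y$ are congruent modulo $\ell_i$.
\end{lemma}

\begin{proof}
The case $i=1$ follows from (C1).

For $i=2$, let $x$ have depth $m\ell_1+\rho$ with $0\le\rho<\ell_1$. Suppose that the play stops at $x$ with query $a$. Then $\fm{Read}$ says that $x$ has an ancestor with address $a$ and that the last such ancestor has $b_1=0$. We take $m$ and $m-1$ modulo $2^{\ell_1}$ and apply Lemma~\ref{lem:count}. For $a\le\rho$, the formula $\fm{Read}$ holds iff digit $a$ of $m$ is $0$. For $a>\rho$, it holds iff digit $a$ of $m-1$ is $0$. This includes the first segment, where there is no such ancestor and all digits of $m-1$ are $1$.

Digits $0,\dots,\rho$ of $m$ determine the same digits of $m-1$. So for fixed $\rho$, the answers to all queries determine $m\bmod2^{\ell_1}$, and they are also determined by it. The formula $\fm{Ask}$ says that both plays stop with the same query, and each query is realized by some $w$. Hence $\fm{Cong}_2$ says that $x$ and $y$ agree on $\rho$ and on $m\bmod2^{\ell_1}$, as required.

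For the step from $i\ge2$ to $i+1$, the nodes $x'$ and $y'$ range over equal offsets in the $i$-segments with the same first nodes as those of $x$ and $y$. By Lemma~\ref{lem:count}, the second conjunct therefore says that the segment numbers agree modulo $2^{\ell_i}$. Together with the first conjunct, this is congruence modulo $\ell_{i+1}$.
\end{proof}

For $2\le i\le h$ we can now define
\begin{align*}
\fm{Next}_i(x,y)&=\bigvee_{d\in\{0,1\}}\bigl((e_i=d)\langle x\rangle\wedge(e_i\ne d)\langle y\rangle\wedge\fm{Same}_{s_i\wedge e_i=d}(x,y)\bigr),\\
\Psi_i&=\forall x,y\,\bigl(\fm{Next}_i(x,y)\wedge\fm{Cong}_i(x,y)\to(b_i\langle x\rangle\leftrightarrow(b_i\oplus c_i)\langle y\rangle)\bigr).
\end{align*}

\begin{lemma}\label{lem:psi}
Let $2\le i\le h$ and assume \textup{(D$_j$)} for all $j<i$. Then $\Psi_i$ holds iff \textup{(D$_i$)} holds.
\end{lemma}

\begin{proof}
Let $u$ be the first node of the $i$-segment of $x$. Consecutive segments have opposite parity bits. So by Lemma~\ref{lem:same}, $\fm{Next}_i(x,y)$ holds iff $u$ starts the segment immediately before that of $y$ on the path to $y$. By Lemma~\ref{lem:cong}, the premise of $\Psi_i$ thus holds iff $y$ has an ancestor $x^*$ at distance $\ell_i$, and $x$ has the same depth and the same segment start as $x^*$.

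Taking $x=x^*$ shows that $\Psi_i$ implies (D$_i$). Conversely, assume (D$_i$). By Lemma~\ref{lem:count}, the number spelled by an $i$-segment depends only on its first node. Hence $x$ and $x^*$ carry the same digit $b_i$, and $\Psi_i$ follows.
\end{proof}

Finally, consider the sentence
\[\Phi=\exists\sigma,o\,\Bigl(\forall x,w\,\bigl([x,w]\psi_0\wedge[x,o]\G\neg\st{cut}\bigr)\wedge\bigwedge_{i=2}^h\Psi_i\Bigr),\]
in which the displayed block $\forall x,w$ is unrestricted. The first conjunct expresses exactly our assumptions on $\sigma$ and $o$. Applying Lemma~\ref{lem:psi} for $i=2,\dots,h$ in turn shows that the other conjuncts together express (D$_2$)--(D$_h$). By Lemmas~\ref{lem:cand} and~\ref{lem:ltl}, the input is accepted iff $\UU,\st{init},0\models\Phi$.

It remains to count blocks. Let $\mathsf E_j$ and $\mathsf A_j$ be the classes of formulas that the usual prenex rules bring into the form of $j$ alternating, possibly empty blocks over a Boolean combination of goals, starting with $\exists$ and $\forall$ respectively. Both classes are closed under conjunction and disjunction. The formulas $\fm{Same}_p$, $\fm{Next}_i$ and $\fm{Cong}_2$ belong to $\mathsf A_1\subseteq\mathsf E_2$. If $i\ge2$ and $\fm{Cong}_i\in\mathsf E_i$, then the premises in $\fm{Cong}_{i+1}$ and $\Psi_i$ belong to $\mathsf E_i$. Hence $\fm{Cong}_{i+1}\in\mathsf E_{i+1}$ and $\Psi_i\in\mathsf A_i$. It follows that $\Phi\in\mathsf E_{h+1}=\mathsf E_k$.

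Each $\fm{Cong}_{i+1}$ contains two copies of $\fm{Cong}_i$, and all other ingredients have polynomial size. For fixed $k$, the prenex form of $\Phi$ can therefore be computed in polynomial time. It is a Boolean-goal sentence with at most $k$ blocks and no counter constraints, which completes the proof of Theorem~\ref{thm:main}.\qed

\end{document}
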